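# Temperature Limits and Power Sharing in Combined Heat and Power Networks: Nearly Tight Steady-State Bounds for $k$ Broadcast Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin and Lestas showed that one broadcast signal, the average temperature, gives optimal power sharing in a lossless district heating system with constant flows. We study how much of this property remains when each supply temperature must stay in a band. On a loop with $m$ equally costly sources, every continuous scheme based on local temperatures and $k$ broadcast signals has a worst-case steady-state cost of at least $\lfloor m/(k+1)\rfloor$ times the optimum. This bound is nearly tight for equally costly sources on all topologies. For $k=1$ and even $m$, it is attained by average temperature control with ideal thermostats and an anti-windup term, which preserves the frequency response and convergence of the combined network. For $1\le k\le m$, we construct steady-state schemes with ratio $m^{1+o(1)}/k$, using a coordinator that knows the network and the load.

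## I. Introduction

Heat pumps that support the frequency of a power grid pass its disturbances on to a district heating system, where other sources have to make up the difference. Qin and Lestas [1], [2] gave a simple rule for dividing this burden. All sources respond to the average temperature, so their marginal costs agree at equilibrium. One signal then gives optimal power sharing, whatever the size and topology of the network.

That result leaves the supply temperatures unconstrained. In practice they are bounded above by equipment ratings and below by the needs of consumers. Once a limit is reached, heat from different sources is no longer interchangeable, and the optimal marginal costs differ. It is natural to ask whether a better signal, or a few additional ones, would restore good power sharing.

Yi and Lestas [4] regulate temperatures by choosing among the profiles compatible with the unconstrained dispatch. The closest work on hard limits is that of Agner et al. [5], [6], on saturated networks with M-matrix coupling. There, decentralized control minimizes a weighted sum of errors. One coordination signal minimizes the largest error, but only for disturbances that admit an equilibrium with equal errors. The need for communication in voltage control was shown in [7]. General questions about message size have been studied in terms of dimension [8] and of bits [9]. These works do not determine the approximation ratio that $k$ signals can guarantee for all heat loads.

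We determine this ratio up to a factor $m^{o(1)}$ for $m$ equally costly sources, in the lossless constant-flow model of [1]. We first give a modification of average temperature control that enforces the limits with ideal thermostats and leaves the electrical trajectories unchanged. We then prove the lower bound $\lfloor m/(k+1)\rfloor$ for all continuous schemes. For even $m$, it shows that the modified controller has the best worst-case ratio possible with one signal, and that this is only twice as good as using no communication. Finally, we nearly match the lower bound for all $k$ and all topologies. This last construction concerns steady states and uses a model of the network.

Sections II and III give the notation and the model. Stability is treated in Section IV, the lower bound and the case of one signal in Section V, and general $k$ in Section VI. Section VII contains an example and Section VIII concludes. All proofs are in the Appendix.

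## II. Preliminaries

We write $\mathbf 1$ for the vector of ones, $v_A$ for the restriction of $v$ to an index set $A$, and $t^+=\max\{t,0\}$. Stacked vectors are denoted by $\mathrm{col}(\cdot,\cdot)$. Absolute values and inequalities of matrices are entrywise.

For a band $[-\Delta_j,\Delta_j]$ with $\Delta_j>0$, the projection onto the band is $\mathrm{sat}_j$. Its normal cone $N_j(t)$ is $[0,\infty)$ at the upper limit, $(-\infty,0]$ at the lower limit, and $\{0\}$ in between.

As in [1], all variables are deviations from a nominal operating point. Mass flows are constant, pipes lose no heat, and the powers of the sources are not limited.

## III. Model Formulation

### A. Heating system

Let $T$ collect the edge and node temperatures, with the conventional sources $S=\{1,\dots,m\}$, $m\ge2$, listed first. The model of [1], [3] is

$$V\dot T=-A_hT+\mathrm{col}(h,-\ell).\tag{1}$$

Here $V$ is the positive diagonal matrix of volumes, $h$ is the power of the sources, and $\ell$ is the heat load minus the heat pump power. The matrix $A_h$ is irreducible, with nonpositive off-diagonal entries and zero row and column sums. Hence $A_h+A_h^T$ is positive semidefinite with kernel spanned by $\mathbf 1$.

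Source $j$ has flow $q_j>0$, inlet temperature $x_j$ and supply temperature $u_j=T_j$. Eliminating the remaining indices $R$ at equilibrium gives

$$h=\Lambda u+d,\qquad h_j=q_j(u_j-x_j),\tag{2}$$

where $\Lambda=A_{SS}-A_{SR}A_{RR}^{-1}A_{RS}$ and $d=-A_{SR}A_{RR}^{-1}\ell$ are formed from the blocks of $A_h$. The Schur complement $\Lambda$ inherits the stated properties of $A_h$, and $\mathbf 1^Td=\mathbf 1^T\ell$. We call $d$ the load, and use (2) to regard $h$ and $x$ as functions of $(d,u)$.

The *loop* is the network in which sources and consumers alternate along one circuit with flow $q$. Consumer $j$ draws $d_j$ between sources $j-1$ and $j$. Thus $h_j=q(u_j-u_{j-1})+d_j$, with indices modulo $m$, and every $d\in\mathbb R^m$ can occur.

### B. Electric power system and generation control

The average temperature is $\bar T=\mathbf 1^TVT/\mathcal V$, where $\mathcal V=\mathbf 1^TV\mathbf 1$. In [1], the sources produce $h=h^G$ with

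$$\dot h_j^G=-h_j^G-\bar T/Q_j,\tag{3}$$

where $Q_j>0$ is a cost coefficient. More general passive dynamics are also allowed. A heat pump acts either as a frequency dependent load (Mode 1) or as a converter whose frequency is proportional to $\bar T$ (Mode 2).

In all these cases, the swing equations, generators, pumps and source controllers together have the form

$$\dot\chi=\Phi(\chi,\bar T),\qquad \mathrm{col}(h^G,-\ell)=f(\chi,\bar T),\tag{4}$$

with $\Phi$ and $f$ locally Lipschitz. We call (1), (4) with $h=h^G$ the *original closed loop*.

### C. Temperature limits

We require $u\in\mathcal B=\prod_j[-\Delta_j,\Delta_j]$. Put

$$\kappa_j=\frac{\max_iQ_i}{Q_j}\ge1,\qquad \mu=\sum_j\kappa_j\ge m.$$

The sources are called *identical* if all $Q_j$ are equal, in which case $\mu=m$. We use two measures of power sharing:

$$J_2(h)=\sum_j h_j^2/\kappa_j,\qquad J_\infty(h)=\max_j|h_j|/\kappa_j.$$

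Up to constant factors, $J_2$ is the heat cost of [1], and $J_\infty$ is the largest absolute marginal cost. For either measure, let

$$J^*(d)=\min_{u\in\mathcal B}J(\Lambda u+d).$$

As in the heat dispatch problem of [1, Proposition 6], the pump power is taken as given. Without temperature limits, the equilibria of (3) minimize both measures.

A source that follows a power set-point $z_j$ as far as its band permits satisfies, at equilibrium,

$$u_j=\mathrm{sat}_j(x_j+z_j/q_j),\quad\text{equivalently}\quad z_j-h_j\in N_j(u_j).\tag{5}$$

### D. Broadcast schemes

**Definition 1.** A *$k$-signal scheme* has a state $\zeta\in\mathbb R^N$ consisting of $u$, a broadcast vector $y\in\mathbb R^k$, and any number of internal variables. Its steady states for the load $d\in\mathbb R^m$ are the solutions of $\zeta=G(d,\zeta)$. The map $G$ is continuous, and is bounded when $d$ ranges over a bounded set. We require that:

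1. every steady state has $u\in\mathcal B$;
2. two steady states, possibly for different loads, with the same $y$ and the same $x_j$ have the same $u_j$.

The *ratio* of the scheme is the least $\rho\in[1,\infty]$ such that $J(h)\le\rho J^*(d)$ for all loads and all steady states. It is denoted by $\rho_2$ or $\rho_\infty$ according to the measure.

**Remark 2.** Steady states exist by Brouwer's theorem. Condition 2 says that a source acts on its own temperatures and on the broadcast. It allows local droop, integral control of the supply temperature, and (5). The coordinator may know the whole network and the load.

Taking $G$ independent of $\zeta$ covers any controller satisfying conditions 1 and 2 whose operating point depends continuously on the load, even if it has other equilibria. Some regularity is needed, since a discontinuous code can store $m$ real numbers in one.

## IV. Stability under Temperature Limits

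We give each source an ideal thermostat. Let $w_j=h_j^G-q_j(u_j-x_j)$. The thermostat sets $\nu_j=w_j$ when $u_j$ is at a limit and $w_j$ points out of the band, and $\nu_j=0$ otherwise. The *modified closed loop* uses

$$h=h^G-\nu,\qquad \Theta(t)=\bar T(t)+\frac1{\mathcal V}\int_0^t\mathbf 1^T\nu\,ds,\tag{6}$$

and replaces $\bar T$ by $\Theta$ in (4). Thus $\Theta$ is the average temperature that the system would have had without the thermostats. This is an instance of model recovery anti-windup [10]. It needs no knowledge of $A_h$ or of the load.

**Theorem 3 (Stability).** Consider an initial state with $u(0)\in\mathcal B$ from which the original closed loop converges to an equilibrium. From the same state, the modified closed loop has a unique absolutely continuous solution. It has the same $\chi(t)$, and hence the same frequencies, and $u(t)\in\mathcal B$ for all $t$. Moreover, $T$, $\Theta$ and $h$ converge to an equilibrium.

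By [2, Theorem 5 and Corollary 9], the original closed loop converges from a neighbourhood of any equilibrium with line angles below $\pi/2$ in modulus. This holds in both modes, for first-order generation and under the passivity assumptions stated there. Theorem 3 carries these results over to (6).

## V. Power Sharing under Temperature Limits

### A. Lower bound

**Theorem 4 (Lower bound).** Let $0\le k<m$, and divide the sources of the loop into $k+1$ nonempty arcs. Let $C$ consist of the most downstream source of each arc, and let $K_c$ be the sum of $\kappa_j$ over the arc ending at $c$. Then every $k$-signal scheme has

$$\rho_2,\ \rho_\infty\ \ge\ \gamma:=\min_{c\in C}K_c/\kappa_c.$$

In particular, both ratios are at least $\lfloor m/(k+1)\rfloor$ for identical sources.

**Remark 5.** If $k<\lfloor m/2\rfloor$, each arc can contain two sources, and unequal costs make $\gamma$ arbitrarily large.

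The bound is not confined to infinitesimal deviations. For identical sources and $\Delta_j=\Delta$, the proof gives a load with $J_\infty^*(d)=q\Delta/\gamma$ and a steady state in which some source deviates by at least $q\Delta$.

### B. One signal

With the generation dynamics (3), the equilibria of the modified closed loop are steady states of the one-signal scheme

$$y=\mathbf 1^Td/\mu,\qquad u_j=\mathrm{sat}_j(x_j+\kappa_jy/q_j).\tag{7}$$

Here $\kappa y$ is the unconstrained optimum of [1]. Fixing $y=0$ in (7) gives a scheme without signals.

**Theorem 6 (Zero and one signal).** On every network, the steady states of (7) minimize the total redispatch $\|h-\kappa y\|_1$ over $u\in\mathcal B$, and

$$\rho_2\le\frac\mu2,\qquad \rho_\infty\le\frac\mu2+\frac1{2\mu}.$$

For identical sources and even $m$, both ratios are at most $m/2$. The scheme without signals has both ratios at most $\mu$.

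## VI. General Number of Signals

The next result shows that no topology is much harder than the loop.

**Theorem 7 (Upper bounds).** The following hold on every network.

(a) For $k\ge2$, there is a $k$-signal scheme with

$$\rho_\infty\le1+360\,\frac{\mu\log_2k}{k}.$$

(b) For $m\ge3$ and $1\le k\le m$, there is a $k$-signal scheme with

$$\rho_2\le\frac\mu k\exp\!\big(c_0\sqrt{\ln\mu\,\ln\ln\mu}\big),$$

where $c_0$ is an absolute constant.

The schemes hold a few *pilot* sources at their optimal temperatures and broadcast a price for the heat reaching each pilot. The other sources must relieve the pilots without knowing which thermostats are active. This is the main difficulty, because an active thermostat downstream can absorb a contribution or reverse the sign of its value. Lemma 14 constructs set-points that work for all patterns of active thermostats at once.

**Proposition 8 (The loop).** On the loop with identical sources, for $1\le k\le m$ and either measure, there is a $k$-signal scheme with ratio at most $\lceil m/k\rceil$.

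For either measure, let $\rho^*(m,k)$ be the supremum, over networks with $m$ identical sources, of the infimal ratio of a $k$-signal scheme. Theorems 4, 6 and 7 give the following.

**Corollary 9.** We have $\rho^*(m,0)=m$, and $\rho^*(m,1)=m/2$ for even $m$. Uniformly in $1\le k<m$,

$$\Big\lfloor\frac m{k+1}\Big\rfloor\le\rho^*(m,k)\le\frac{m^{1+o(1)}}k.$$

**Remark 10.** The coordinator in Theorem 7 and Proposition 8 uses $\Lambda$ and $d$. At equilibrium it can recover $d$ from measured temperatures through (2). These results hold for every steady state, but they do not provide dynamics that converge to one. The constants have not been optimized.

## VII. Example

Consider the loop with $m=2a\ge4$ identical sources and $q=\Delta_j=1$. Let $d_1=1$, $d_a=2$, $d_{a+1}=-1$ and $d_m=-2$, with all other loads zero.

Scheme (7) has a steady state with $y=0$, $(u_a,h_a)=(-1,1)$ and $(u_m,h_m)=(1,-1)$. Every other source has $x_j=u_j=h_j=0$, exactly as at zero load. Hence $J_2=2$ and $J_\infty=1$.

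Now keep $u_a$ and $u_m$, and set $u_j=-u_{a+j}=j/a$ for $1\le j<a$. This is feasible and gives $|h_j|=1/a$ for all $j$. Both measures fall by the factor $m/2$. The other sources could thus have shared the burden, but nothing they observed told them to do so.

## VIII. Conclusion

Under supply temperature limits, no fixed number of continuous broadcast signals gives near-optimal steady-state power sharing on all networks. With $m$ identical sources, the best worst-case ratio is $m^{1+o(1)}/k$. For one signal and even $m$, the average temperature remains the best choice once it is corrected for the thermostats. It is open whether the factor $m^{o(1)}$ can be removed, and whether the bounds of Theorem 7 can be attained by convergent dynamics.

## Appendix

### A. Proof of Theorem 3

Summing the rows of (1) and using (6) gives $\mathcal V\dot\Theta=\mathbf 1^Tf(\chi,\Theta)$. Thus $(\chi,\Theta)$ solves the same initial value problem as $(\chi,\bar T)$ in the original closed loop. In particular, $\Theta$ converges and $f(t)\to f^*$ with $\mathbf 1^Tf^*=0$.

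The temperatures obey

$$V\dot T=f(t)-A_hT-\mathrm{col}(\nu,0),\qquad \nu_j\in N_j(u_j).$$

This is a maximal monotone inclusion with locally Lipschitz forcing. It has a unique absolutely continuous solution, which respects the limits [14]. Since $\dot u_j=0$ at almost every time at which $u_j$ is at a limit, $\nu$ agrees almost everywhere with the thermostat rule.

Brouwer's theorem applied to (5), with the limiting load and set-points, gives an equilibrium $(T^*,\nu^*)$. Let $I=\{0\}$ if $\nu^*\ne0$, and $I=\{c:u^*+c\mathbf 1\in\mathcal B\}$ otherwise. Each $T^*+c\mathbf 1$ with $c\in I$ is an equilibrium. For $e=T-T^*$, put

$$W=\tfrac12\min_{c\in I}(e-c\mathbf 1)^TV(e-c\mathbf 1),\qquad \Omega=e^TA_he+\sum_{j\in S}|\nu_j^*||e_j|.$$

The function $W$ is continuously differentiable, and the normal cone inequalities give

$$\dot W\le-\Omega+O\big(\|f-f^*\|_2\sqrt W\big).$$

On the feasible set, $\Omega$ vanishes only where $W=0$. It grows quadratically because $e_S$ is bounded. Hence $\Omega/\sqrt W$ is bounded away from zero on $\{W\ge\varepsilon\}$ for each $\varepsilon>0$, and $W\to0$.

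It follows that $e=c(t)\mathbf 1+o(1)$, where $c(t)=\mathbf 1^TVe/\mathcal V$ has all its limit points in $I$. If $c$ did not converge, it would cross some interval $[a,b]$ in the interior of $I$, with $a<b$, at arbitrarily late times. During a late crossing no limit is reached, so $\dot c=\dot\Theta$. This contradicts the convergence of $\Theta$. Thus $T$ converges to an equilibrium, and $w_j\to\nu_j^*$.

If $\nu_j^*=0$, then $|\nu_j|\le|w_j|\to0$. Otherwise $w_j$ eventually has a fixed sign and is bounded away from zero. Then $u_j$ reaches the corresponding limit in finite time and stays there, with $\nu_j=w_j$. In both cases $\nu_j\to\nu_j^*$. ∎

### B. Proof of Theorem 4

Antipodal arguments against continuous encodings are familiar from nonlinear approximation [11]. We need a version that allows feedback.

**Lemma 11.** Let $G:\mathbb S^{m-1}\times\mathbb R^N\to\mathbb R^N$ be continuous and bounded, and let $\phi:\mathbb S^{m-1}\times\mathbb R^N\to\mathbb R^{m-1}$ be continuous. Then there are $d,\zeta,\zeta'$ with $\zeta=G(d,\zeta)$, $\zeta'=G(-d,\zeta')$ and $\phi(d,\zeta)=\phi(-d,\zeta')$.

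*Proof.* Define

$$\Psi=\big(\zeta-G(d,\zeta),\ \zeta'-G(-d,\zeta'),\ \phi(d,\zeta)-\phi(-d,\zeta')\big),$$

$$\Psi_0=\big(\zeta,\ \zeta',\ (d_1,\dots,d_{m-1})\big).$$

The free involution $(d,\zeta,\zeta')\mapsto(-d,\zeta',\zeta)$ exchanges the first two blocks of each map and negates the third. Both maps are therefore sections of one vector bundle over the quotient manifold, with rank equal to the dimension of that manifold.

The zeros of their linear homotopy stay in a compact set, since $G$ is bounded. The section $\Psi_0$ has exactly one zero, which is transversal. By homotopy invariance of the mod 2 intersection number [15], $\Psi$ has a zero. ∎

Fix a measure $J$ and a scheme with finite ratio $\rho$. For $\varepsilon>0$, the set

$$\{d:J^*(d)\le\varepsilon\}=\{h:J(h)\le\varepsilon\}-\Lambda\mathcal B$$

is a symmetric convex body. We identify its boundary radially with $\mathbb S^{m-1}$.

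Apply Lemma 11 with $\phi=(y,x_{S\setminus C})$, which has $k+(m-k-1)$ entries. We obtain steady states for loads $\pm d$, with $J^*(\pm d)=\varepsilon$, that agree in $y$ and in $x_j$ for $j\notin C$. By condition 2 and (2), they also agree in $u_j$ and $h_j$ for $j\notin C$.

Let $(\tilde u,\tilde h)$ be half the difference of these steady states. Both vectors vanish outside $C$. By convexity and symmetry,

$$\tilde u\in\mathcal B,\qquad \tilde h=\Lambda\tilde u+d,\qquad J(\tilde h)\le\rho\varepsilon.$$

For $j$ in the arc ending at $c$, put $g_j=\kappa_j\tilde h_c/K_c$. Let $v_c=0$, and for $j\ne c$ let $qv_j$ be the sum of $g_i$ from the start of the arc up to $j$. Then $\Lambda v=g-\tilde h$ and $|v_j|\le|\tilde h_c|/q$.

The supports of $\tilde u$ and $v$ are disjoint, so $\tilde u+v\in\mathcal B$ for small $\varepsilon$. Thus $g$ is a feasible dispatch for $d$, and

$$\varepsilon\le J(g)\le J(\tilde h)/\gamma\le\rho\varepsilon/\gamma.$$

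This proves the theorem. For Remark 5, take $\varepsilon=q\Delta/\gamma$. If $J_\infty(\tilde h)<q\Delta$, then $g$ is feasible with $J_\infty(g)<\varepsilon$, which is impossible. ∎

### C. Proof of Theorem 6

The first step is the sign argument used for M-matrix networks in [6]. Let $h=\kappa y-\nu$ be a steady state, where $\nu_j\in N_j(u_j)$. For $u'\in\mathcal B$, put $h'=\Lambda u'+d$, $e=h'-\kappa y$ and $v=u-u'$. Then $\Lambda v=-\nu-e$ and $\nu_jv_j\ge0$.

Choose $\sigma\in\{\pm1\}^m$ with $\sigma_jv_j=|v_j|$ and $\sigma_j\nu_j=|\nu_j|$. The sign pattern and zero column sums of $\Lambda$ give $\sigma^T\Lambda v\ge0$. Hence

$$\|\nu\|_1\le\|e\|_1.\tag{8}$$

For the scheme without signals, (8) reads $\|h\|_1\le\|h'\|_1$. Therefore $J_2(h)\le\|h'\|_1^2\le\mu J_2(h')$ and $J_\infty(h)\le\|h'\|_1\le\mu J_\infty(h')$.

For (7) we also have $\mathbf 1^T\nu=\mathbf 1^Te=0$, so $|\nu_j|\le\frac12\|e\|_1$. It follows that

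$$J_2(\nu)\le\tfrac12\|e\|_1^2\le\tfrac\mu2J_2(e).$$

Since $J_2(h)=\mu y^2+J_2(\nu)$, $J_2(h')=\mu y^2+J_2(e)$ and $\mu\ge2$, we get $\rho_2\le\mu/2$.

For $J_\infty$, assume $y\ge0$ by symmetry. The case $e=0$ is trivial. Otherwise let $A=\{j:e_j>0\}$ and $a=\sum_{j\in A}\kappa_j\in[1,\mu]$. Then

$$J_\infty(h)\le y+\sum_{j\in A}e_j=\Big(1-\frac{a-1}\mu\Big)\sum_{j\in A}h_j'-\frac{a-1}\mu\sum_{j\notin A}h_j'.$$

With $t=a-\mu/2$, the right side is at most $\big(\mu/2+2t(1-t)/\mu\big)J_\infty(h')$. We always have $t(1-t)\le1/4$. For identical sources and even $m$, $t$ is an integer and $t(1-t)\le0$. ∎

### D. Pilots and set-points

Heat passes between sources according to the irreducible Markov chain $X$ on $S$ with $P_{ii}=0$ and $P_{ij}=-\Lambda_{ji}/\Lambda_{ii}$ for $j\ne i$. For a nonempty $D\subseteq S$, we define two $m\times m$ matrices.

- $H^D_{ij}$ is the probability that the chain started at $i$ visits $j$ no later than its first visit to $D$.
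- Given $\xi\in[0,1]^m$, stop the chain on reaching $D$, and also with probability $1-\xi_j$ at each visit to $j\notin D$. Then $\Pi^D_{ij}$ is the probability that the chain started at $i$ stops at $j$.

Time zero counts as a visit. The matrix $\Pi^D$ is stochastic and continuous in $\xi$. Moreover, $\Pi^D\le H^D$, $H^D_{ii}=1$ and $\sum_{j\in D}H^D_{ij}=1$. Vectors indexed by a subset of $S$ are extended by zero.

**Lemma 12 (Pilots).** For every nonzero $w\in\mathbb R_{\ge0}^m$ and integer $r\ge1$, there is a nonempty $D$ with $|D|\le r$ and

$$\sum_iw_iH^D_{ij}\le10\,\mathbf 1^Tw/r\qquad(j\notin D).$$

The inequality persists if $D$ is enlarged.

*Proof.* For $r\ge m$, take $D=S$. Otherwise we use [13, Theorem 2], which sharpens a result of [12]. It states that, for any finite set of voters ranking a finite set of candidates, there is a committee of size $r$ such that each other candidate is preferred to all committee members by less than a fraction $9.8217/r$ of the voters.

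Start the chain with distribution $w/\mathbf 1^Tw$, and rank the sources by the time of their first visit. Then $j\notin D$ is ranked above all of $D$ with probability $\sum_iw_iH^D_{ij}/\mathbf 1^Tw$. Apply the cited theorem to a rational distribution of rankings within total variation distance $0.1/r$ of this one. ∎

For either measure, we fix an optimal dispatch $(u^\circ,h^\circ)$ that is continuous in $d$. Such a choice exists. For $J_\infty$, the optimal temperatures form the polytope $\{u\in\mathcal B:|\Lambda u+d|\le J_\infty^*(d)\kappa\}$. For $J_2$, the optimal $h^\circ$ is unique and continuous, and they form $\{u\in\mathcal B:\Lambda u+d=h^\circ\}$. These nonempty polytopes have fixed constraint matrices and continuous right sides. By Hoffman's bound [16] they are continuous in the Hausdorff metric, so their points of least Euclidean norm are continuous.

**Lemma 13 (Implementation).** Let $C\subseteq S$ be nonempty. Let $Y:\mathbb R^m\times[-1,1]^C\times[0,1]^m\to\mathbb R^{k'}$ and $z:\mathbb R^{k'}\to\mathbb R^{S\setminus C}$ be continuous. There is a scheme with $|C|+k'$ signals in which every steady state has variables $\lambda,\xi$ such that, with $z=z(Y(d,\lambda,\xi))$,

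$$h=z+(\Pi^C)^T(h^\circ-z),\qquad \lambda^T(h-h^\circ)=\|h_C-h_C^\circ\|_1.\tag{9}$$

*Proof.* Broadcast $y'=u_C^\circ(d)$ and $y''=Y(d,\lambda,\xi)$, where $\lambda$ and $\xi$ are first projected onto their cubes. A source $j\in C$ uses $u_j=\mathrm{sat}_j(y_j')$. The others use (5) with set-point $z_j(y'')$.

Put $a_j=\Lambda_{jj}(u_j-u_j^\circ)$ and $c_j=a_j+z_j-h_j$. The internal variables satisfy

$$\lambda=\mathrm{sat}_{[-1,1]}(\lambda+h_C-h_C^\circ),\qquad \xi_j=\mathrm{sat}_{[0,1]}\big(\xi_j+c_j(a_j-\xi_jc_j)\big).$$

These equations meet Definition 1. The equation for $\lambda$ gives the second identity in (9).

The equation for $\xi_j$ says that $\xi_j$ minimizes $(a_j-\xi_jc_j)^2$ over $[0,1]$. For $j\notin C$, (5) gives $a_j(z_j-h_j)\ge0$. The minimum is therefore zero, and $a_j=\xi_jc_j$.

Since $h-h^\circ=a-P^Ta$ and $a_C=0$, we obtain

$$c_j=z_j-h_j^\circ+\sum_{i\notin C}c_i\xi_iP_{ij}\qquad(j\notin C).$$

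Thus $c_j$ is the sum over $i\notin C$ of $z_i-h_i^\circ$ times the expected number of visits to $j$ by the stopped chain started at $i$. Substitute this into $z_j-h_j=(1-\xi_j)c_j$ for $j\notin C$, and into $h_j^\circ-h_j=\sum_{i\notin C}c_i\xi_iP_{ij}$ for $j\in C$. This gives the first identity. ∎

The next lemma is the main step. Its matrix $Z$ does not depend on $\xi$, which describes the active thermostats. The ordering of the states in its proof is in the spirit of state elimination in optimal stopping [17].

**Lemma 14 (Set-points).** Let $D\subseteq S$ be nonempty, let $l\ge1$ be an integer, and put $\theta=2^{-l}$. There is a continuous $Z:[-1,1]^D\to\mathbb R^{m\times m}$, with zero rows and columns on $D$, that has the following properties. For all $\lambda$, $\xi$ and $i\notin D$, with $p=\Pi^D\lambda$,

$$(Zp)_i\ge|p_i|-2\theta,\tag{10}$$

$$(Zp)_i\ge\frac\theta2\sum_{j\in D}|(Z\Pi^D)_{ij}|,\tag{11}$$

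$$|Z|H^D\le8l\,H^D.\tag{12}$$

Summing (12) over the columns in $D$ shows that the row sums of $|Z|$ are at most $8l$.

*Proof.* Let $U=S\setminus D$ and fix $\lambda^0\in[-1,1]^D$. We first construct a constant matrix $Z$ satisfying (12) and

$$(Z\Pi^D\lambda')_i\ge\big(|(\Pi^D\lambda')_i|-2\theta\big)^+\tag{13}$$

for all $i\in U$, all $\xi$, and all $\lambda'\in\mathbb R^D$ with $\|\lambda'-\lambda^0\|_\infty\le\theta$.

*Step 1: a comparison inequality.* In Steps 1–3, let $p$ equal $\Pi^D\lambda'$ on $U$ and $\lambda'-\lambda^0$ on $D$. With $w=P\lambda^0$, we have $p_i=\xi_i(w+Pp)_i$ on $U$, and $|p|\le\theta$ on $D$.

For $A\subseteq U$, let $X^A$ be the first position of the chain outside $A$. Let $\psi^A$ vanish outside $A$ and solve $\psi^A=w+P\psi^A$ on $A$. Then $\psi_i^A=\mathbb E_i\lambda^0(X^A)$ on $A$, so $s_A:=\|\psi^A\|_\infty\le1$. We claim that, for $\sigma=\pm1$, $a\ge s_A$ and all $i$,

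$$(\sigma\psi_i^A-\sigma p_i-a)^+\le\mathbb E_i\big(-\sigma p(X^A)-a\big)^+.\tag{14}$$

Denote the left side by $\phi_i$. If $i\in A$ and $\phi_i>0$, then $\sigma p_i<0$. As $0\le\xi_i\le1$, this implies $\sigma p_i\ge\sigma(w+Pp)_i$. Hence $\phi_i\le\sigma(P\psi^A-Pp)_i-a\le(P\phi)_i$. So $\phi\le P\phi$ on $A$, and optional stopping gives (14).

*Step 2: ordering the sources.* Starting from $A=U$, repeatedly remove an element of $A$ at which $|\psi^A|$ is largest. Label $U$ by $1,\dots,|U|$ in reverse order of removal. Write $A_j=\{1,\dots,j\}$ and $s_j=s_{A_j}$, with $s_0=0$. For each $j\in U$, choose $\sigma_j=\pm1$ with $\sigma_j\psi_j^{A_j}=s_j$.

For $a\ge0$, let $A[a]$ be the largest $A_j$ with $s_j\le a$. Every $j\in U\setminus A[a]$ has $s_j>a$.

We mark positions $Y_0,Y_1,\dots$ along the unstopped chain, using independent coins that show heads with probability $1/4$. The first mark is $Y_0=X^{A[\theta]}$. From a mark $j\in U$, the next mark is the first position outside $A_j$ on tails, and outside $A[2s_j]\supseteq A_j$ on heads. Let $n$ be the index of the first mark in $D$. The labels of the earlier marks increase strictly, so they all have $s_j>\theta$.

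Put $\varsigma_{-1}=0$ and $\varsigma_t=\sigma_{Y_t}$, and define

$$Z_{ij}=\mathbb E_i\sum_{t<n}(\varsigma_t-\varsigma_{t-1})\mathbb 1\{Y_t=j\}.$$

This matrix depends on neither $\xi$ nor $\lambda'$.

*Step 3: proof of (13).* Let $\beta(\sigma,j)=|p_j|-\sigma p_j$ for $j\in U$, and $\beta(\sigma,j)=0$ for $j\in D$. Inequality (14), with $A=A[\theta]$, $a=\theta$ and $-\sigma p_i=|p_i|$, gives

$$(|p_i|-2\theta)^+\le\mathbb E_i\beta(0,Y_0).\tag{15}$$

At a mark $j\in U$, put $v=-\sigma_jp(X^{A_j})$. Inequality (14), with $A=A_j$ and $a=s_j$, gives $\beta(\sigma_j,j)\le2\mathbb E_j(v-s_j)^+$. The integrand vanishes when $X^{A_j}\in D$. Otherwise we use

$$(v-s_j)^+\le\tfrac34v^++\tfrac14(v-4s_j)^+.$$

We bound the last term by applying (14) at $X^{A_j}$, with $A=A[2s_j]$ and $a=2s_j$. The resulting integrand again vanishes on $D$. Therefore

$$\beta(\sigma_j,j)\le\mathbb E_j\,\beta(\sigma_j,\text{next mark}).\tag{16}$$

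For $t<n$ we have the identity

$$\beta(\varsigma_{t-1},Y_t)=(\varsigma_t-\varsigma_{t-1})p(Y_t)+\beta(\varsigma_t,Y_t).$$

Alternating it with (16) gives $\mathbb E_i\beta(0,Y_0)\le(Zp)_i$. Together with (15), this proves (13).

*Step 4: proof of (12).* After a head at a mark $j$, every later mark $j'\in U$ has $s_{j'}>2s_j$. Since these values lie in $(2^{-l},1]$, no mark in $U$ follows the $l$th head. So $n\le n^*$, the number of tosses needed for $l$ heads. The variable $n^*$ is independent of the chain and has mean $4l$.

By the strong Markov property, $\mathbb E_i[\mathbb 1\{t<n\}H^D_{Y_tj}]$ is at most the probability that $t<n^*$ and the chain visits $j$ no later than $D$. This probability is $\Pr(t<n^*)H^D_{ij}$. Summing over $t$ and using $|\varsigma_t-\varsigma_{t-1}|\le2$ gives (12).

*Step 5: continuity.* Cover $[-1,1]^D$ by finitely many open sup-norm balls of radius $\theta/2$ centred in the cube. Combine the matrices of their centres by a partition of unity. The resulting $Z(\lambda)$ satisfies (12), and satisfies (13) whenever $\|\lambda'-\lambda\|_\infty\le\theta/2$.

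Taking $\lambda'=\lambda$ gives (10). Taking $\lambda_j'=\lambda_j-\frac\theta2\,\mathrm{sign}(Z\Pi^D)_{ij}$ for $j\in D$ gives (11). ∎

We extend $Z$ to $\mathbb R^D$ by first projecting its argument onto the cube.

### E. Proofs of Theorem 7(a) and Proposition 8

For $k=2$, part (a) follows from Theorem 6. For $k\ge3$, let $r=\lfloor(k-1)/2\rfloor\ge k/4$ and $l=\lfloor\log_2r\rfloor+1\le\log_2k$.

Choose $C$ by Lemma 12 with weights $\kappa$, and $Z$ by Lemma 14 with $D=C$. Apply Lemma 13 with $Y=(\lambda,b)$, where $b=J_\infty^*(d)$, and with $z=bZ(\lambda)^T\kappa$. This uses at most $2r+1\le k$ signals.

By (9), (10) and $|h^\circ|\le b\kappa$,

$$\|h_C-h_C^\circ\|_1=\sum_{i\notin C}\big(h_i^\circ p_i-b\kappa_i(Zp)_i\big)\le2^{1-l}b\mu\le2b\mu/r.$$

For $j\notin C$, (9), (12) and Lemma 12 give

$$|h_j-h_j^\circ|\le\sum_i|h_i^\circ-z_i|H^C_{ij}\le(1+8l)\,b\,\frac{10\mu}r.$$

Hence $\rho_\infty\le1+90l\mu/r$, which proves (a).

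For Proposition 8, choose $k$ pilots that end arcs of at most $\lceil m/k\rceil$ sources. Use Lemma 13 with $k'=0$ and $z=0$, so that $h=(\Pi^C)^Th^\circ$. The stopped chain never leaves its arc. Thus $\Pi^C$ has row sums one and column sums at most $\lceil m/k\rceil$. This gives the bound for $J_\infty$ directly, and for $J_2$ by Cauchy–Schwarz. ∎

### F. Proof of Theorem 7(b)

A quadratic optimum can be very uneven, so a single bound $b$ on its entries is too crude. We follow the missing heat through a shrinking sequence of sets, and broadcast its largest entries at each stage.

*Step 1: the sets.* Put

$$n=\big\lceil\sqrt{\ln\mu/\ln\ln\mu}\,\big\rceil,\quad L=\lceil\log_2\mu\rceil,\quad M=\lceil\mu^{1/n}\rceil,\quad \Gamma=66\cdot64L^2.$$

Theorem 6 proves the claim when $k<8n$ or $\mu$ is bounded. We therefore assume that $k\ge8n$ and that $\mu$ is large enough for $\Gamma^n\le\mu$. Let $r=\lfloor k/(8n)\rfloor$ and $r_t=rM^{n-t}$.

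Set $D_0=S$. For $1\le t\le n$, let $D_t$ be the union of two sets from Lemma 12 with parameter $r_t$, one for the weights $\kappa$ and one for the indicator of $D_{t-1}$. Then $|D_t|\le2r_t$ for all $t\ge0$. Define

$$C_t=D_t\cup\dots\cup D_n,\qquad E_t=C_{t-1}\setminus C_t\subseteq D_{t-1}.$$

The pilots are $C=C_n$. Write $H^t$ and $\Pi^t$ for the matrices of $C_t$, with the same $\xi$ for all $t$. For $j\notin C_t$,

$$\sum_i\kappa_iH^t_{ij}\le\frac{10\mu}{r_t},\qquad \sum_{i\in E_t}H^t_{ij}\le20M,\qquad |E_t|\le2Mr_t.\tag{17}$$

For $j\in C_t$, let $\tau_j^t=\sum_i\kappa_iH^t_{ij}>0$. These weights sum to $\mu$, and $\tau^0=\kappa$. The strong Markov property and (17) give

$$\tau_j^t=\sum_{i\in C_{t-1}}\tau_i^{t-1}H^t_{ij},\qquad \tau_i^{t-1}\le\frac{10\mu}{r_t}\quad(i\in E_t).\tag{18}$$

*Step 2: the scheme.* Given $(d,\lambda,\xi)$, put $f^0=h^\circ$ and $\alpha_t=\Gamma^{t-1}\sqrt{J_2^*(d)}$. We define vectors $f^t$ supported on $C_t$ recursively.

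At stage $t$, let $b_t$ be the $(r+1)$th largest of the numbers $|f_i^{t-1}|$, $i\in E_t$, or zero if $|E_t|\le r$. Write $f^{t-1}_{E_t}=\hat f^t+g^t$, where $\hat f^t$ is obtained by clipping each entry to $[-b_t,b_t]$. Then $g^t$ has at most $r$ nonzero entries.

For $1\le l\le L$, let $Z^l$ be the matrix of Lemma 14 for $D=C_t$, evaluated at $\lambda$ extended by zero. Define

$$w_{il}=\min\{4b_t,\ \alpha_t2^{-l}\tau_i^{t-1}\},\qquad z_j^t=\sum_{i\in E_t}\sum_{l=1}^Lw_{il}Z^l_{ij}.$$

Let $v^t=(\Pi^t)^T(\hat f^t-z^t)$, and put

$$f^t=(f^{t-1}+v^t)_{C_t},\qquad a^t=v^t_{S\setminus C_t}.$$

All these quantities are continuous in $(d,\lambda,\xi)$. The set-point is $z=\sum_t(g^t+z^t)$.

The message $Y$ consists of $\lambda$, $\alpha_1$, the numbers $b_t$, and the image of each $g^t$ under a fixed $2r\times m$ Vandermonde matrix with distinct nodes. Any $2r$ columns of this matrix are independent. Its restriction to vectors with at most $r$ nonzero entries therefore has a Lipschitz inverse, which extends continuously to $\mathbb R^{2r}$. So $z$ is a continuous function of $Y$. Lemma 13 gives a scheme with at most $4r+1+n(2r+1)\le k$ signals.

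Consider any steady state. Decomposing the chain at its first visit to $C_t$ gives

$$(\Pi^n)^T(f^{t-1}-g^t-z^t)=a^t+(\Pi^n)^Tf^t.$$

Summing over $t$ and using (9), we obtain

$$h=f^n+\sum_{t=1}^n(g^t+z^t+a^t),\qquad h_C=f^n.\tag{19}$$

*Step 3: the heat passed to the next stage.* Let $W_t=\sum_{j\in C_t}(f_j^t)^2/\tau_j^t$, so that $W_0=J_2^*(d)$. If $W_0=0$, every term in (19) vanishes. Assume $W_0>0$.

At stage $t$, put $p=\Pi^t\lambda$, $F^l=Z^l\Pi^t$ and

$$B_t=(z^t)^Tp=\sum_{i,l}w_{il}(Z^lp)_i.$$

Each term of this sum is nonnegative by (11). For $j\in C_t$,

$$|f_j^t|\le\sum_{i\in C_{t-1}}|f_i^{t-1}|H^t_{ij}+\sum_{i,l}w_{il}|F^l_{ij}|.$$

By Cauchy–Schwarz and (18), the square of the first sum is at most $\tau_j^t\sum_i(f_i^{t-1})^2H^t_{ij}/\tau_i^{t-1}$. Since (12) gives $|F^l|\le8LH^t$, the square of the second is at most

$$\Big(\sum_{i,l}2^lw_{il}|F^l_{ij}|\Big)\Big(\sum_{i,l}2^{-l}w_{il}|F^l_{ij}|\Big)\le8L^2\alpha_t\tau_j^t\sum_{i,l}2^{-l}w_{il}|F^l_{ij}|.$$

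Dividing by $\tau_j^t$, summing over $j\in C_t$ and using (11) yields

$$W_t\le2W_{t-1}+32L^2\alpha_tB_t.\tag{20}$$

*Step 4: the value of the missing heat.* For $i\in E_t$, we claim that

$$|\hat f_i^tp_i|\le\frac12\sum_lw_{il}(Z^lp)_i+\frac{32(\hat f_i^t)^2}{\alpha_t\tau_i^{t-1}}+4^{-L}\alpha_t\tau_i^{t-1}.\tag{21}$$

If $|p_i|<4\cdot2^{-L}$, the last two terms suffice by the arithmetic–geometric mean inequality. Otherwise choose $l\le L$ with $4\cdot2^{-l}\le|p_i|<8\cdot2^{-l}$, which is possible since $|p_i|\le1$. Then (10) gives $(Z^lp)_i\ge|p_i|/2$.

If $4|\hat f_i^t|\le w_{il}$, the first term suffices. If not, then $|\hat f_i^t|\le b_t$ forces $\alpha_t2^{-l}\tau_i^{t-1}<4|\hat f_i^t|$, and the second term suffices. This proves (21).

Now $\lambda^T(f^t-f^{t-1})=(\hat f^t)^Tp-B_t$. Sum (21) over $i$, use $4^L\ge\mu^2$, and eliminate $B_t$ with (20). This gives

$$\lambda^T(f^t-f^{t-1})\le-\frac{B_t}2+\frac{32W_{t-1}}{\alpha_t}+\frac{\alpha_t}\mu\le\frac{33W_{t-1}}{\alpha_t}-\frac{66W_t}{\alpha_{t+1}}+\frac{\alpha_t}\mu.$$

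By (9) and (19), the left sides add up to $\|h_C-h_C^\circ\|_1$. Also $\sum_{t\le n}\alpha_t\le\Gamma^n\alpha_1\le\mu\sqrt{W_0}$. Hence

$$\|h_C-h_C^\circ\|_1+33\sum_{t=1}^n\frac{W_t}{\alpha_{t+1}}\le34\sqrt{W_0}.$$

In particular, $J_2(h_C)\le35^2W_0$ and $W_t\le2\Gamma^tW_0$.

*Step 5: the cost.* By (18) and the definition of $b_t$,

$$\max\{\|g^t\|_2^2,\ rb_t^2\}\le\|f^{t-1}_{E_t}\|_2^2\le\frac{10\mu}{r_t}W_{t-1}.$$

From $w_{il}\le4b_t$, $|\hat f^t|\le b_t$, (12) and (17), we obtain

$$\|z^t+a^t\|_\infty\le65L^2b_t\cdot20M,\qquad \|z^t+a^t\|_1\le65L^2b_t\cdot2Mr_t.$$

Multiplying these bounds gives $\|z^t+a^t\|_2^2=O(L^4M^2\mu W_{t-1}/r)$. Since $\kappa_j\ge1$ and $r\ge k/(16n)$, (19) now yields

$$J_2(h)=O\big(n^3L^4M^2\Gamma^n\big)\,\frac\mu k\,J_2^*(d).$$

By the choice of $n$, the prefactor is $\exp\big(O(\sqrt{\ln\mu\,\ln\ln\mu})\big)$. ∎
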